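# Single Cuts for Excluding Known Extreme Dual Solutions of the Cutting Stock Problem

Claude

*Autonomous unpublished manuscript*

We study dual cuts for the column generation model of the cutting stock problem with roll size $C$. Clautiaux, Alves, Valério de Carvalho and Rietz (2011) proposed to record the value of a known dual solution and then cut off convex combinations that involve it. Their general method solves three linear programs for one known solution. We replace it by one inequality for each known extreme solution, and any number of these inequalities can be used in a single program. For every extreme solution, we determine the least number of nonzero coefficients of such a cut, and we compute a sparsest cut in time polynomial in $\log C$ and in the length of the list of steps of the solution. For the solution that counts the large items, and $C\ge 9$, we give a cut with at most three terms. It implies every inequality with nonnegative weights on the sizes below $C/2$ that bounds the other extreme solutions from below. We also give a closed-form cut for the staircase solution of order $k$ when $C\ge 9(k+1)$, and optimality results when $C\equiv\pm1 \pmod{k+1}$ (with $k\ge3$ for the residue $1$). The results are theoretical, and no experiments are reported.

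Key words: combinatorial optimization; column generation; cutting stock; dual-feasible functions

---

## 1. Introduction

In the cutting stock problem (CSP), items of given sizes and demands have to be cut from as few rolls of size $C$ as possible. The linear relaxation of Gilmore and Gomory (1961) has one variable for each cutting pattern, and it is solved by column generation.

Column generation often converges slowly because the dual values fluctuate. One remedy is to confine them to boxes (Marsten et al., 1975) or to penalize their moves (du Merle et al., 1999). Another is to add *dual cuts*, that is, extra primal columns (Valério de Carvalho, 2005). Ben Amor et al. (2006) and Gschwind and Irnich (2016) developed the theory of cuts that keep at least one optimal dual solution. You et al. (2026) learn such inequalities from data and use a recovery procedure to restore the bound.

Clautiaux et al. (2011) introduced cuts of another kind. Many dual solutions of the CSP are known in closed form. Once the value of one of them has been recorded, it can be cut off together with convex combinations that involve it, even if it is optimal. Their general result (Proposition 7) is a disjunction, which is explored with three linear programs. They study two solutions in detail. For $\pi^0$, which counts the large items, they obtain one cut for each vector of nonnegative weights (Proposition 9), and they choose the weights by experiment. For $\pi^1$, which takes the values $0$, $1/2$ and $1$, they use three phases again. They leave the study of other known families as an open direction.

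Two later papers are close to this subject. Angulo et al. (2015) describe exactly the convex hull that remains when $N$ vertices are removed from a polytope with $f$ facets. Their extended formulation has at most $f^{N+1}$ inequalities. Here $f=O(C^2)$, so this bound is $O(C^4)$ for one excluded solution.

Shim et al. (2017) remove facets from the master knapsack polytope, which is the polar form of our question. They measure a facet by the worst-case ratio that is lost when it is removed. They obtain $3/2$ for the facet that corresponds to $\pi^0$, and smaller ratios for other step facets. In our terms, this ratio is the largest relative violation of a cut. We ask different questions: how few variables a cut can have, and whether one cut can imply all the others in a class.

Our results are the following.

1. For every extreme solution, the least number of nonzero coefficients of a cut is its number of *generators* other than $C/2$. A sparsest cut can be computed in polynomial time from the list of steps of the solution (Theorem 1).
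2. For $\pi^0$ and $C\ge9$, one cut with two or three terms implies every cut with nonnegative weights on the sizes below $C/2$ (Theorem 2). When its sizes are demanded, it implies the whole family of Clautiaux et al. (2011), so that no weights have to be chosen.
3. For $\pi^1$ and $C\geq 9$, a two-term cut replaces the three phases. It is the strongest cut on its two variables (Proposition 4).
4. The solutions $\pi^0$ and $\pi^1$ are the members $k=1,2$ of a family of staircase solutions. We give a closed-form cut for every $k$ with $C\ge9(k+1)$. If $k\ge3$ and $C\equiv1\pmod{k+1}$, it defines a facet in the space of its variables (Theorem 3).
5. If $C+1=(k+1)s$ with $s\ge4$, a two-term cut for the staircase implies every valid upper bound on a nonnegative combination of the $\pi_i$ with $\lfloor C/i\rfloor=k$ (Theorem 4).

Optimality always refers to linear inequalities that keep all the other extreme solutions. A disjunction can exclude points that no such inequality excludes, and we do not compare the excluded regions with those of the three-phase methods.

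Section 2 recalls the results that we need. The cuts are derived in Section 3, and Section 4 deduces sharp bounds on single dual variables.

## 2. Definitions and previous results

We follow the setting of Clautiaux et al. (2011). The roll size is an integer $C\ge3$. Every size $i\in\{1,\dots,C\}$ is present, with a demand $b_i\ge0$ that may be zero. We write
$$m=\lceil C/2\rceil-1,\qquad h=\lfloor C/3\rfloor .$$

### 2.1. The dual of the model of Gilmore and Gomory

A *pattern* is a vector $p$ of nonnegative integers with $\sum_i i\,p_i\le C$. The dual of the linear relaxation is
$$OPT=\max\Big\{v(\pi)=\sum_i b_i\pi_i\ :\ p\cdot\pi\le1\text{ for all patterns }p,\ \ \pi\ge0\Big\}.\tag{1}$$

### 2.2. Maximal and extreme solutions

A dual solution is *maximal* if none of its components can be increased. We set $\pi_0=0$.

**Proposition 1** (Carlier and Néron, 2007; see also Aráoz et al., 2003). *A vector $\pi$ is a maximal dual solution if and only if it is nondecreasing, superadditive ($\pi_x+\pi_y\le\pi_{x+y}$ for $x+y\le C$) and symmetric ($\pi_i+\pi_{C-i}=1$ for all $i$).*

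A *triple* is a list $(x,y,z)$ of nonnegative integers with $x+y+z=C$. By Proposition 1, the maximal solutions form the polytope $M$ defined by
$$\pi_0=0,\qquad \pi_i+\pi_{C-i}=1\quad(0\le i\le C),\tag{2}$$
$$\pi_1\ge0,\tag{3}$$
$$\pi_x+\pi_y+\pi_z\le1\quad\text{for all triples }(x,y,z).\tag{4}$$
A triple is *tight* at $\pi$ if (4) holds with equality, and *strict* otherwise. The vertices of $M$ are the *extreme solutions*. Since $b\ge0$, one of them is optimal for (1).

### 2.3. Some known dual solutions

Let $k\ge1$ and $t=C/(k+1)$. Define $\varphi(0)=0$ and
$$\varphi(i)=\begin{cases}\lceil i/t\rceil-1&\text{if }0<i<C/2,\\ k/2&\text{if }i=C/2,\\ k-\varphi(C-i)&\text{if }i>C/2.\end{cases}$$
We call $\sigma^k=\varphi/k$ the *staircase solution* of order $k$. It is the symmetric version of a function of Vanderbeck (2000), described by Clautiaux et al. (2010). When $k+1$ and $C$ are coprime, it agrees with the function $u^k$ of Fekete and Schepers (2001).

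To see that $\sigma^k\in M$, take $\theta$ slightly above $t$. Then $\varphi(i)=\lfloor i/\theta\rfloor$ for $i<C/2$, and $\lfloor C/\theta\rfloor=k$. Inequalities (4) follow from the superadditivity of the floor function and from $\lfloor C/(2\theta)\rfloor\le k/2$.

The first two members are the following.

- $\pi^0=\sigma^1$ equals $0$ below $C/2$, $1/2$ at $C/2$, and $1$ above $C/2$.
- $\pi^1=\sigma^2$ equals $0$ for $i\le h$, $1/2$ for $h<i<C-h$, and $1$ for $i\ge C-h$.

### 2.4. Dual cuts that exclude a known solution

For $\sigma\in M$, let $Q(\sigma)$ be the convex hull of the extreme solutions other than $\sigma$.

**Definition 1.** *A* cut for $\sigma$ *is a linear inequality that is valid on $Q(\sigma)$ and violated by $\sigma$. An inequality* implies *another if every point of $M$ that satisfies the first also satisfies the second.*

A cut for $\sigma$ exists if and only if $\sigma$ is extreme. Every maximal solution that violates it is a convex combination in which $\sigma$ has positive weight.

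The following statement extends Proposition 6 of Clautiaux et al. (2011) to several solutions.

**Proposition 2.** *Let $X$ be a set of extreme solutions. Add to (1) cuts for the members of $X$, and any of the constraints (2)–(4). If $\widehat{OPT}$ is the value obtained ($-\infty$ in case of infeasibility), then*
$$OPT=\max\Big\{\widehat{OPT},\ \max_{\sigma\in X}v(\sigma)\Big\}.$$

*Proof.* No term on the right exceeds $OPT$. An optimal extreme solution either belongs to $X$ or satisfies all the added constraints. □

We use two standard facts about polytopes. The first is the idea behind Lemma 1 of Clautiaux et al. (2011) and Proposition 6 of Angulo et al. (2015).

**Lemma 1.** *Let $\sigma\in M$.*

*(a) Every extreme solution $\pi\ne\sigma$ satisfies with equality one of the inequalities (3), (4) that is strict at $\sigma$.*

*(b) If $\tau\in M$ satisfies with equality an inequality that is valid on $M$ and strict at $\sigma$, then $\tau\in Q(\sigma)$.*

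*Proof.* A vertex is the only solution of the constraints that are tight at it, which gives (a). In (b), $\tau$ lies in a face of $M$ that does not contain $\sigma$. □

For later comparison, we recall Proposition 9 of Clautiaux et al. (2011). Let $I_1=\{1,\dots,\lfloor C/2\rfloor\}$. If $v(\pi^0)<OPT$, then for any $\lambda\ge0$ one may impose
$$\sum_{i\in I_1}\lambda_i\pi_i\ \ge\ \min_{j\in I_1,\ b_j>0}\ \frac jC\sum_{i\in I_1}\Big\lfloor\frac ij\Big\rfloor\lambda_i .\tag{5}$$

## 3. New dual cuts

We first treat an arbitrary extreme solution, and then $\pi^0$, $\pi^1$ and the other staircases. In each case, part (a) of Lemma 1 gives the validity of the cut. Part (b) is used to show that the cut cannot be improved.

### 3.1. A general result

#### 3.1.1. Steps and generators

Let $\sigma$ be an extreme solution. Its *steps* $S_0,\dots,S_k$ are the maximal intervals of $\{0,\dots,C\}$ on which it is constant, in increasing order. Let $L_a$ and $R_a$ be the first and last elements of $S_a$. Symmetry gives $R_a=C-L_{k-a}$.

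**Definition 2.** *A size $g$ is a* generator *of $\sigma$ if $\sigma_g>0$ and $\sigma_x+\sigma_{g-x}<\sigma_g$ for all $0<x<g$.*

Let $G$ be the set of generators. A generator satisfies $\sigma_{g-1}<\sigma_g$, so it is one of $L_1,\dots,L_k$. By symmetry, $C$ is not a generator.

Suppose that $a\ge1$ and that $L_a$ is not a generator. Then $L_a=x+y$ with $x,y\ge1$ and $\sigma_x+\sigma_y=\sigma_{L_a}$. Both $x$ and $y$ are first elements of steps. Indeed, $\sigma_{x-1}=\sigma_x$ would give $\sigma_{L_a-1}\ge\sigma_{x-1}+\sigma_y=\sigma_{L_a}$.

We can therefore define vectors $E_a\in\mathbb Z_+^G$ by induction. We set $E_0=0$. If $L_a$ is a generator, $E_a$ is the corresponding unit vector. Otherwise, we choose one decomposition $L_a=L_b+L_c$ as above and set $E_a=E_b+E_c$. The items of $E_a$ have total size $L_a$, and their total value under $\sigma$ is $\sigma_{L_a}$.

#### 3.1.2. Deriving the cut

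The last part of the construction below follows the principle of intersection cuts (Balas, 1971). The point is that it can be carried out on the generators alone.

**Theorem 1.** *Let $\sigma$ be an extreme solution, and let $n$ be the number of its generators other than $C/2$.*

*(a) Every cut for $\sigma$ has at least $n$ nonzero coefficients.*

*(b) There is a cut for $\sigma$ of the form $\sum_{g\in G\setminus\{C/2\}}\lambda_g\pi_g\le\beta$, with all $\lambda_g>0$. It can be computed in time polynomial in $\log C$ and in the binary length of the list $(L_a,\sigma_{L_a})_{a=0}^k$.*

*Proof. Part (a).* Let $g\ne C/2$ be a generator, and let $\delta^g=e_{C-g}-e_g$, where $e_i$ is a unit vector. Consider a triple $(C-g,x,y)$ that is tight at $\sigma$. Then $x+y=g$ and $\sigma_x+\sigma_y=\sigma_g$, so $\{x,y\}=\{0,g\}$. Hence a move along $\delta^g$ does not increase the left-hand side of any tight triple. The move preserves (2). It decreases $\pi_1$ only if $g=1$, and in that case $\sigma_1>0$.

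Thus $\sigma+\gamma\delta^g\in M$ for small $\gamma>0$. Let $\tau^g$ be the point obtained with the largest feasible $\gamma$. An inequality that is strict at $\sigma$ is tight at $\tau^g$, so $\tau^g\in Q(\sigma)$. Since $\tau^g$ and $\sigma$ differ only at $g$ and $C-g$, every cut has a nonzero coefficient at one of these two sizes.

These $n$ pairs of sizes are disjoint. Indeed, if $g$ and $C-g$ were both generators, both $\delta^g$ and $-\delta^g$ would be feasible directions at the vertex $\sigma$.

*Part (b): an estimate.* For $\pi\in M$, define $d\in\mathbb R^G$ by $d_g=\sigma_g-\pi_g$. Superadditivity of $\pi$ gives $\sigma_{L_a}-\pi_{L_a}\le E_a\cdot d$. For $x\in S_a$, monotonicity and symmetry then give
$$\pi_x-\sigma_x\ \le\ \pi_{R_a}-\sigma_{R_a}\ =\ \sigma_{L_{k-a}}-\pi_{L_{k-a}}\ \le\ E_{k-a}\cdot d.\tag{6}$$

*Part (b): a basis.* Call $(a,b,c)$ *admissible* if $S_a\times S_b\times S_c$ contains a triple. This means that $L_a+L_b+L_c\le C\le R_a+R_b+R_c$. Put $\gamma_{abc}=1-\sigma_{L_a}-\sigma_{L_b}-\sigma_{L_c}\ge0$.

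If $\gamma_{abc}=0$, then $p=E_a+E_b+E_c$ is a pattern of value $1$ under $\sigma$. Hence $p\cdot d=1-p\cdot\pi\ge0$ on $M$. We claim that these patterns span $\mathbb R^G$.

Let $\xi\in\mathbb R^G$ be orthogonal to all of them, and set $\bar\xi_i=E_a\cdot\xi$ for $i\in S_a$. The vector $\bar\xi$ vanishes on $S_0$, and it sums to zero on each triple that is tight at $\sigma$. These triples include all $(0,i,C-i)$. Therefore $\sigma\pm\epsilon\bar\xi\in M$ for small $\epsilon>0$. Since $\sigma$ is extreme, $\bar\xi=0$. As $\bar\xi_g=\xi_g$ for $g\in G$, the claim follows.

Let $B$ be a square invertible matrix whose rows are such patterns. Then $Bd\ge0$ on $M$.

*Part (b): the cut.* Let $W$ be the set of row vectors
$$\frac{E_{k-a}+E_{k-b}+E_{k-c}}{\gamma_{abc}},\qquad (a,b,c)\text{ admissible},\ \gamma_{abc}>0,$$
together with $E_1/\sigma_1$ if $\sigma_1>0$.

Let $\pi\ne\sigma$ be extreme. Such a solution exists, because $M$ contains both $\pi^0$ and the linear solution $(i/C)_i$. We apply Lemma 1(a). If a triple is tight at $\pi$ and strict at $\sigma$, summing (6) over it gives $u\cdot d\ge1$ for some $u\in W$. Otherwise $\pi_1=0<\sigma_1$. Then $L_1=1$ is a generator, and $u=E_1/\sigma_1$ gives $u\cdot d=1$.

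Let $\mu$ be the componentwise maximum of the vectors $uB^{-1}$, $u\in W$. Since $Bd\ge0$,
$$1\le u\cdot d=(uB^{-1})(Bd)\le\mu Bd.$$
So $\mu Bd\ge1$ is valid on $Q(\sigma)$. It is violated by $\sigma$, where $d=0$.

If $C/2\in G$, then $d_{C/2}=0$ on $M$, and we delete this term. The cut now has the stated form, with $\lambda_g=(\mu B)_g$. The size $C-g$ does not occur in it, and $\tau^g$ satisfies it while $\sigma$ does not. Hence $\lambda_g>0$.

There are $O(k^3)$ decompositions and admissible lists to inspect, and the entries of the $E_a$ are at most $C$. The remaining work is Gaussian elimination in dimension at most $k$. □

In the primal, the cut is one column with $n$ positive entries and cost $\beta$. By Proposition 2, a whole list of known extreme solutions can be excluded with one column each and one run of column generation.

### 3.2. The solution $\pi^0$

#### 3.2.1. The strongest cut with nonnegative weights

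Assume $C\ge9$. Let $K=\{h,m\}$ if $4\nmid C$, and $K=\{C/4,h,m\}$ if $4\mid C$. We have $C/4<h\le C/3<m$. Thus $\lfloor C/j\rfloor$ equals $4$, $3$, $2$ for $j=C/4$, $h$, $m$ respectively, and $2j>m$ for all $j\in K$.

**Theorem 2.** *Let $C\ge9$.*

*(a) The following inequality is a cut for $\pi^0$:*
$$\begin{cases}2\pi_m+\pi_h\ge1&\text{if }4\nmid C,\\ 2\pi_m+\pi_h+\pi_{C/4}\ge1&\text{if }4\mid C.\end{cases}\tag{7}$$

*(b) Let $\lambda_1,\dots,\lambda_m\ge0$ and $\Lambda_j=\sum_{i=j}^m\lambda_i$. The minimum of $\sum_{i\le m}\lambda_i\pi_i$ over $Q(\pi^0)$, and its minimum over the points of $M$ that satisfy (7), are both equal to*
$$\beta(\lambda)=\min_{j\in K}\frac{\Lambda_j}{\lfloor C/j\rfloor}.$$
*In particular, (7) implies every inequality $\sum_{i\le m}\lambda_i\pi_i\ge\beta$ with $\lambda\ge0$ that is valid on $Q(\pi^0)$.*

*Proof. Part (a).* The solution $\pi^0$ violates (7). Let $\pi\ne\pi^0$ be extreme. Since (3) is tight at $\pi^0$, Lemma 1(a) gives a triple $1\le x\le y\le z\le C/2$ that is tight at $\pi$.

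If $z\le m$, then $x\le h$, and $1=\pi_x+\pi_y+\pi_z\le\pi_h+2\pi_m$.

Otherwise $z=C/2=x+y$. Then $2\pi_x+2\pi_y=1$, with $x\le C/4$ and $y\le m$. There are three cases.

1. If $4\mid C$, then $2\pi_x\le\pi_{C/4}+\pi_h$ and $2\pi_y\le2\pi_m$.
2. If $4\nmid C$ and $y\le h$, then $2x\le m$. Hence $2\pi_x\le\pi_m$ and $2\pi_y\le\pi_h+\pi_m$.
3. If $4\nmid C$ and $y>h$, then $2x=C-2y<C/3$. Hence $2\pi_x\le\pi_h$ and $2\pi_y\le2\pi_m$.

In each case, (7) holds.

*Part (b): lower bound.* For $1\le j\le m$, let $j^+$ be the least element of $K$ with $j^+\ge j$. Inequality (7) can be written as
$$\sum_{j=1}^m\lfloor C/j^+\rfloor(\pi_j-\pi_{j-1})\ge1.$$
We have $\Lambda_j\ge\Lambda_{j^+}\ge\beta(\lambda)\lfloor C/j^+\rfloor$. For $\pi\in M$, the differences $\pi_j-\pi_{j-1}$ are nonnegative. If $\pi$ also satisfies (7), we obtain
$$\sum_{i=1}^m\lambda_i\pi_i=\sum_{j=1}^m\Lambda_j(\pi_j-\pi_{j-1})\ge\beta(\lambda).$$

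*Part (b): attainment.* For $j\in K$, let $\tau_i=0$ for $i<j$ and $\tau_i=1/\lfloor C/j\rfloor$ for $j\le i\le m$. Complete $\tau$ by symmetry. We check (4) for a triple $1\le x\le y\le z$.

- If $z>C/2$, then $x+y\le m<2j$. So $\tau_x=0$, and $\tau_y\le\tau_{x+y}=1-\tau_z$.
- If $z=C/2$, then either $\tau_x=0$, or $x=y=j=C/4$. In both cases $\tau_x+\tau_y\le1/2$.
- If $z\le m$, at most $\lfloor C/j\rfloor$ of the three sizes are at least $j$.

Thus $\tau\in M$. The valid inequality $\lfloor C/j\rfloor\pi_j\le1$ is tight at $\tau$ and strict at $\pi^0$, so $\tau\in Q(\pi^0)$. Finally, $\sum_{i\le m}\lambda_i\tau_i=\Lambda_j/\lfloor C/j\rfloor$. □

We now compare (7) with the family (5). For $j\in K$, the term of index $j$ in the minimum of (5) is at most $\Lambda_j/\lfloor C/j\rfloor+\lambda_{C/2}/2$, where the last summand is absent for odd $C$. Hence, if the sizes of $K$ are demanded, the single cut (7) implies (5) for all $\lambda\geq 0$.

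The converse fails. Suppose that all sizes are demanded. If $C$ is even, the choice $j=C/2$ shows that (5) holds on all of $M$. If $C\ge11$ is odd, take $j=\lfloor m/2\rfloor+1$. The maximal solution that equals $0$ below $j$ and $j/C$ on $[j,m]$ satisfies all the inequalities (5). For this solution, the left-hand side of (7) is at most $3j/C$, which is less than $1$ and tends to $3/4$.

The sign condition in Theorem 2 cannot be removed. Lemma 1(a), applied to the linear solution, shows that every other extreme solution has $\pi_1=0$. For odd $C$, the inequality $2\pi_m+\pi_h-(h-1)\pi_1\ge1$ is tight at the linear solution, so it is valid on $Q(\pi^0)$. It is violated at the point where (7) becomes tight on the segment from $\pi^0$ to the linear solution.

#### 3.2.2. Using the demanded sizes only

If the sizes of $K$ are not demanded, (5) uses information about the instance that (7) ignores. The next cut uses this information too. Let $J$ be the set of demanded sizes below $C/2$. For $j\in J$, put $\Delta_j=\pi_j-\pi_{j^-}$, where $j^-$ is the predecessor of $j$ in $J\cup\{0\}$.

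**Proposition 3.** *If $v(\pi^0)<OPT$, every optimal maximal solution satisfies*
$$\sum_{j\in J}\lfloor C/j\rfloor\,\Delta_j\ge1.\tag{8}$$
*If moreover $\max J<2\min J$, then (8) implies all the inequalities (5) whose weights vanish on the sizes that are not demanded.*

*Proof.* Let $\pi\in M$ be optimal, and let $\Gamma\le1$ be the largest value under $\pi$ of a pattern with sizes in $J$. Set $\pi'_i=\max\{0,\pi_i-(1-\Gamma)\pi^0_i\}$ for the demanded sizes, and $\pi'_i=0$ for the others.

Let $p$ be a pattern of demanded sizes, and let $p'$ be its part in $J$. We check that $p\cdot\pi'\le\Gamma$.

- If $p$ contains an item $i>C/2$ with $\pi'_i>0$, then $p\cdot\pi'=p\cdot\pi-(1-\Gamma)\le\Gamma$.
- If $p$ contains the size $C/2$, we use $\pi'_{C/2}=\Gamma/2$. Either $p$ consists of two such items, or it has one and $2p'$ is a pattern, so that $p'\cdot\pi\le\Gamma/2$.
- In all other cases, $p\cdot\pi'=p'\cdot\pi\le\Gamma$.

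It follows that $v(\pi')\le\Gamma\cdot OPT$, and so $OPT=v(\pi)\le\Gamma\cdot OPT+(1-\Gamma)v(\pi^0)$. This forces $\Gamma=1$. A pattern contains at most $\lfloor C/j\rfloor$ items of size at least $j$. Hence $\Gamma\le\sum_{j\in J}\lfloor C/j\rfloor\Delta_j$, which proves (8).

For the second assertion, we may assume that $C/2$ is not demanded, since otherwise (5) holds on all of $M$. Let $\beta$ be the right-hand side of (5). As $\lfloor i/j\rfloor\le1$ for $i,j\in J$, we have $\Lambda_j\ge\beta C/j$ for $j\in J$. Then (8) gives $\sum_i\lambda_i\pi_i=\sum_{j\in J}\Lambda_j\Delta_j\ge\beta$. □

The condition on $J$ holds for the hard instances of Scholl et al. (1997), whose sizes lie between $0.2\,C$ and $0.35\,C$. For an arbitrary set $J$, we do not claim that one cut implies the whole family (5).

### 3.3. The solution $\pi^1$

**Proposition 4.** *Let $C\ge9$. The inequality*
$$\pi_{h+1}\le2\pi_h\tag{9}$$
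*is a cut for $\pi^1$. It implies every linear inequality in the two variables $\pi_h,\pi_{h+1}$ that is valid on $Q(\pi^1)$.*

*Proof.* The solution $\pi^1$ violates (9), and (3) is tight at it. A triple $x\le y\le z$ that is strict at $\pi^1$ has $x,y\le h<x+y$. If it is tight at $\pi\in M$, then $\pi_{h+1}\le\pi_{x+y}=\pi_x+\pi_y\le2\pi_h$. By Lemma 1(a), (9) is a cut.

Let $\Phi(\pi)=(\pi_h,\pi_{h+1})$. We claim that every point $(u,2u)$ of $\Phi(M)$ belongs to $\Phi(Q(\pi^1))$. Since $h+1<C/2$, we have $0\le u\le1/4$, and the extreme solution $\pi^0$ gives $u=0$. By convexity, it remains to attain the largest possible $u$.

*Case $C\in\{3h,3h+1\}$.* Let $g=C-2h-1\in\{h-1,h\}$. Let $\tau$ equal $0$ below $g$, $1/4$ on $[g,h]$ and $1/2$ on $[h+1,C-h-1]$, and complete it by symmetry.

If a triple has $z\ge C-h$, then $x+y\le h<2g$. So one of $\tau_x,\tau_y$ is zero, and (4) holds. A triple with all sizes below $C-h$ could violate (4) only with two values $1/2$ and a third positive value. This would require a total size of at least $2(h+1)+g>C$. Thus $\tau\in M$.

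The triple $(g,h,h+1)$ is tight at $\tau$ and strict at $\pi^1$. So $\tau\in Q(\pi^1)$, and $\Phi(\tau)=(1/4,1/2)$.

*Case $C=3h+2$.* The triple $(h,h+1,h+1)$ gives $u\le1/5$. The staircase $\sigma^5$ has $\Phi(\sigma^5)=(1/5,2/5)$. For $x=\lfloor C/6\rfloor+1$ we have $C/3<2x<C/2$, since $C=11$ or $C\ge14$. The triple $(x,x,C-2x)$ is therefore tight at $\sigma^5$ and strict at $\pi^1$, so $\sigma^5\in Q(\pi^1)$. This proves the claim.

Now let $\pi\in M$ satisfy (9). It lies on a segment from some $\pi'\in Q(\pi^1)$ to $\pi^1$. Let $\pi''$ be the point of this segment where (9) is tight. Then $\pi$ lies between $\pi'$ and $\pi''$. By the claim, $\Phi(\pi'')\in\Phi(Q(\pi^1))$, and hence $\Phi(\pi)\in\Phi(Q(\pi^1))$. □

### 3.4. The staircase solutions

#### 3.4.1. A cut in closed form

Let $k\ge1$ and $t=C/(k+1)\ge9$. For $a=0,\dots,k$, let $L_a$ and $R_a$ now denote the first and last sizes with $\varphi(i)=a$. These intervals cover $\{0,\dots,C\}$, except for $C/2$ when $k$ is odd and $C$ is even. We have $\varphi(i)=a$ whenever $at<i<(a+1)t$, so $L_a\le at+1$. Also $L_1=\lfloor t\rfloor+1$ and $R_a=C-L_{k-a}$.

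For $\pi\in M$, the increase of $\pi$ along the interval of index $a$ is
$$o_a=\pi_{R_a}-\pi_{L_a}=1-\pi_{L_a}-\pi_{L_{k-a}}.$$
Thus $o_a=o_{k-a}\ge0$. We use the weights $\omega_a=1$, with two exceptions:

- $\omega_{k/2}=1/2$ if $k$ is even;
- $\omega_{(k-1)/4}=3$ if $k\equiv1\pmod4$ and $C$ is even.

**Theorem 3.** *Let $C\ge9(k+1)$, and let $w$ be an integer with $t<w\le4t/3-2$, for example $w=L_1$.*

*(a) The following inequality is a cut for $\sigma^k$:*
$$\pi_w\le\sum_{a=0}^k\omega_a\,(1-\pi_{L_a}-\pi_{L_{k-a}}).\tag{10}$$

*(b) If $k\ge3$, $C\equiv1\pmod{k+1}$ and $w=L_1$, then (10) defines a facet of the projection of $Q(\sigma^k)$ on the variables $\pi_{L_1},\dots,\pi_{L_k}$.*

When $k$ and $C$ are odd, (10) reads $\pi_w+2\sum_{a=1}^k\pi_{L_a}\le k+1$.

*Proof. Part (a).* At $\sigma^k$, the left-hand side is $1/k$ and the right-hand side is $0$. Let $\pi\ne\sigma^k$ be extreme. Since (3) is tight at $\sigma^k$, there is a triple $(x,y,z)$ that is tight at $\pi$ and has $\varphi(x)+\varphi(y)+\varphi(z)<k$. We write $a=\varphi(x)$ and $b=\varphi(y)$. If one of the three sizes has $\varphi=k/2$, we call it $z$.

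*Case 1: none of the three sizes has $\varphi=k/2$.* The three values of $\varphi$ are integers with sum at most $k-1$. So the three numbers $i-\varphi(i)t$, for $i=x,y,z$, have sum at least $2t$. Name the sizes so that $z$ gives the smallest of these numbers. Then
$$x+y\ge(a+b)t+4t/3\ge L_a+L_b+w.$$
Hence $\pi_x+\pi_y=\pi_{x+y}\ge\pi_{L_a}+\pi_{L_b}+\pi_w$, which gives $\pi_w\le o_a+o_b$. If $a\ne b$, (10) follows. If $a=b$, then $a<k/2$, and we use $o_a+o_b=o_a+o_{k-a}$.

*Case 2: $\varphi(z)=k/2$ and $a+b\le k/2-1$.* Here $2(L_a+L_b+w)\le(k-2)t+8t/3\le C$. So $\pi_{L_a}+\pi_{L_b}+\pi_w\le1/2$. We also have $\pi_z\le(1+o_{k/2})/2$, where we set $o_{k/2}=0$ for odd $k$. Since $\pi_x+\pi_y+\pi_z=1$,
$$\pi_w\le o_a+o_b+\tfrac12o_{k/2}=o_a+o_{k-b}+\tfrac12o_{k/2}.$$
As $a<k/2<k-b$, (10) follows.

*Case 3: $\varphi(z)=k/2$ and $a+b=(k-1)/2$.* Then $k$ is odd, $z=C/2$ and $\pi_x+\pi_y=1/2$. We have $2L_a+2L_b+w\le(k+1/3)t+2\le C$. Therefore
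$$\pi_w\le1-2\pi_{L_a}-2\pi_{L_b}\le2o_a+2o_b.$$
If $a\ne b$, the indices $a,b,k-a,k-b$ are distinct, and (10) follows. If $a=b=(k-1)/4$, then $4o_a=\omega_ao_a+o_{k-a}$.

*Part (b).* Write $C=(k+1)\nu+1$, so that $\nu\ge9$. Then $\varphi$ is integer valued, $L_a=a\nu+1$ for $a\ge1$, and $R_b=(b+1)\nu$ for $b<k$. The weight $3$ does not occur. We construct $k$ points of $Q(\sigma^k)$ at which (10) is tight.

*First group.* Let $f$ be a maximal solution for the roll size $k$, with $f_1=0$. Then $\pi_i=f_{\varphi(i)}$ defines a point of $M$, with $\pi_{L_1}=0$ and all $o_a=0$. It is tight for (10). It lies in $Q(\sigma^k)$ by Lemma 1(b), applied to $\pi_{L_1}\ge0$.

Take $f_i=\epsilon(i-1)^2$ for $1\le i<k/2$, with $\epsilon>0$ small, and complete $f$ by symmetry. All triples with positive entries and sum $k$ are strict at $f$. So the values $f_i$ with $2\le i<k/2$ can be perturbed freely. This gives $\lceil k/2\rceil-1$ points whose projections are affinely independent.

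*Second group.* Let $k/2\le a\le k$ and $b=k-a$. Define
$$\tau=\sigma^k+\gamma(e_{R_b}-e_{L_a}),\qquad\gamma=\begin{cases}1/(2k)&\text{if }b<k/2,\\1/k&\text{if }b=k/2.\end{cases}$$
The size $L_a$ is a generator, because a sum of two of $L_1,\dots,L_k$ is congruent to $2$ modulo $\nu$. As in the proof of Theorem 1(a), the triples that are tight at $\sigma^k$ remain satisfied.

The other triples have slack at least $1/k$ at $\sigma^k$. The size $R_b$ occurs at most twice in a triple, since $\nu\nmid C$. If $b=k/2$, it occurs at most once, since $2R_b>C$. Thus $\tau\in M$.

If $b<k/2$, the triple $(R_b,R_b,(k-1-2b)\nu+1)$ is tight at $\tau$ and strict at $\sigma^k$. If $b=k/2$, the same holds for $(R_b,L_b-1,1)$. So $\tau\in Q(\sigma^k)$. Since $a\geq2$, both sides of (10) equal $1/k$ at $\tau$.

The second group has $\lfloor k/2\rfloor+1$ points. For each $a\ge k/2$, the affine function $o_a$ is nonzero at exactly one of the $k$ points, namely the point of index $a$ in this group. Hence the $k$ projections are affinely independent.

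Finally, the linear solution belongs to $Q(\sigma^k)$, because all triples are tight at it. It satisfies (10) strictly, since $\pi_{L_1}=(\nu+1)/C<2\nu/C=o_0+o_k$. □

#### 3.4.2. The case where $k+1$ divides $C+1$

Suppose that $C+1=(k+1)s$. Then $\sigma^k_i=\lfloor i/s\rfloor/k$. Let
$$H=\{i:\lfloor C/i\rfloor=k\}=\{s,\dots,\lfloor C/k\rfloor\},\qquad\eta=\lfloor s/3\rfloor.$$
Every dual solution satisfies $\pi_i\le1/k$ on $H$. Since $H\subseteq[s,2s-1]$, the solution $\sigma^k$ attains all these bounds.

For $k=1$, symmetry turns upper bounds on $H$ into lower bounds on the sizes below $C/2$. The next result therefore extends the odd case of Theorem 2 to every order $k$.

**Theorem 4.** *Let $C+1=(k+1)s$, with $k\ge1$ and $s\ge4$.*

*(a) The following inequality is a cut for $\sigma^k$:*
$$2k\,\pi_s+\pi_{s+\eta}\le2.\tag{11}$$

*(b) It implies every inequality $\sum_{i\in H}\lambda_i\pi_i\le\beta$ with $\lambda\ge0$ that is valid on $Q(\sigma^k)$.*

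*Proof.* Write each size as $as+\rho$ with $0\le\rho<s$. There are two kinds of triples. Those that are tight at $\sigma^k$ have quotients with sum $k$ and remainders with sum $s-1$. Those that are strict have quotients with sum $k-1$ and remainders with sum $2s-1$.

*Part (a).* At $\sigma^k$, the left-hand side of (11) is $2+1/k$. Let $\pi\ne\sigma^k$ be extreme. Since (3) is tight at $\sigma^k$, some triple $(x,y,z)$ of the second kind is tight at $\pi$. By symmetry,
$$\pi_{C-x}+\pi_{C-y}+\pi_{C-z}=2.$$
The complement of $as+\rho$ is $(k-a)s+(s-1-\rho)$. So the three complements have positive quotients with sum $2k+1$, and remainders with sum $s-2$. One of these remainders is at least $\lceil(s-2)/3\rceil=\eta$.

From the three complements we can thus cut $2k$ items of size $s$ and one item of size $s+\eta$. Superadditivity and monotonicity give (11).

*Part (b): two points of $Q(\sigma^k)$.* Let $(\ell,\gamma)$ be one of the pairs
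$$\Big(1,\ \frac1{2k}\Big),\qquad\Big(\eta+1,\ \frac1{2k+1}\Big).$$
Since $s\ge4$, we have $2\ell\le s$. Call $i=as+\rho$ *low* if $\rho<\ell$, and *high* if $\rho\ge s-\ell$. Define
$$k\tau_i=\begin{cases}a-a\gamma&\text{if }i\text{ is low},\\a+(k-a)\gamma&\text{if }i\text{ is high},\\a&\text{otherwise}.\end{cases}$$
Taking complements exchanges low and high sizes, so (2) holds. Inequality (3) is clear.

A triple of the first kind with no high size satisfies (4). If it has a high size, the other two remainders have sum less than $\ell$, so the other two sizes are low. With quotients $a,b,c$, the corrections add up to $(k-a-b-c)\gamma=0$, and (4) holds.

For a triple of the second kind, the corrections must add up to at most $1$. With at most two high sizes, their sum is at most $2k\gamma\le1$. With three high sizes, it is $(2k+1)\gamma$. For the first pair this cannot occur, since $3(s-1)>2s-1$. For the second pair the sum equals $1$. Thus $\tau\in M$.

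For the first pair, the triple $(s-1,\ s-1,\ (k-1)s+1)$ is tight at $\tau$. For the second pair, we have $3(s-\ell)\le2s-1\le3(s-1)$. So there is a triple of three high sizes with quotients $0,0,k-1$, and it is tight at $\tau$. Both triples are of the second kind. Hence both points belong to $Q(\sigma^k)$.

*Part (b): conclusion.* For $\pi\in M$, the numbers $u_i=1/k-\pi_i$, $i\in H$, are nonnegative and nonincreasing. The given inequality reads
$$\sum_{i\in H}\lambda_iu_i\ge D,\qquad D=\frac1k\sum_{i\in H}\lambda_i-\beta.$$
We may assume $D>0$. Put $r=\min\{s+\eta,\lfloor C/k\rfloor\}$ and $\Lambda=\lambda_s+\dots+\lambda_r$.

At the two points constructed above, $u_i=\gamma/k$ for $i<s+\ell$, and $u_i\le 0$ for the other $i\in H$. Validity at these points gives
$$\lambda_s\ge2k^2D,\qquad\Lambda\ge k(2k+1)D.$$
If $\pi\in M$ satisfies (11), then $2k\pi_s+\pi_r\le2$, that is, $2ku_s+u_r\ge1/k$. Therefore
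$$\sum_{i\in H}\lambda_iu_i\ \ge\ \lambda_s(u_s-u_r)+\Lambda u_r\ \ge\ kD\,(2ku_s+u_r)\ \ge\ D.\qquad\square$$

In the primal, (11) is a column that costs two rolls. It yields $2k$ items of size $s$ and one item of size $\lfloor4s/3\rfloor$.

## 4. Bounding the dual variables

All maximal solutions satisfy $0\le\pi_i\le1/\lfloor C/i\rfloor$ (Caprara et al., 2005). Some of these bounds can be tightened once the value of one known solution has been recorded.

**Proposition 5.**

*(a) For $C\ge9$, the minimum of $\pi_m$ over the extreme solutions other than $\pi^0$ is $1/3$ if $4\nmid C$, and $1/4$ if $4\mid C$.*

*(b) If $C+1=(k+1)s$ with $k\geq1$ and $s\ge4$, the maximum of $\pi_s$ over the extreme solutions other than $\sigma^k$ is $2/(2k+1)$.*

*Proof.* Part (a) is Theorem 2(b) with $\lambda=e_m$. In (b), the bound follows from (11) and monotonicity. It is attained by the second point in the proof of Theorem 4, and hence by a vertex of $Q(\sigma^k)$. □

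When all sizes are demanded, (5) with $\lambda=e_m$ gives a lower bound of at most $1/4+O(1/C)$ on $\pi_m$. Part (b) is related to the worst-case ratios of Shim et al. (2017). The solution $\sigma^k$ exceeds the bound by the factor $1+1/(2k)$, which for $k=1$ is their value $3/2$. We do not claim these ratios as new.

## 5. Conclusion

Each known extreme dual solution of the CSP can be excluded by one column, and its generators determine how sparse this column can be. For $\pi^0$ and $C\geq9$, there is a strongest cut among those with nonnegative weights on the sizes below $C/2$. An analogous result holds for the staircase of order $k$ when $(C+1)/(k+1)$ is an integer at least $4$. A closed-form cut is available for every staircase with $C\ge9(k+1)$.

Two questions remain. We have not described all the cuts with coefficients of arbitrary sign, even for $\pi^0$. We have also not measured the effect of the cuts on running times. This effect will depend on the instance, since the cuts other than (8) may involve sizes that are not demanded.

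## References

Angulo, G., S. Ahmed, S. S. Dey, V. Kaibel. 2015. Forbidden vertices. *Mathematics of Operations Research* **40** 350–360. (Statement numbers refer to arXiv:1309.2545.)

Aráoz, J., L. Evans, R. E. Gomory, E. L. Johnson. 2003. Cyclic group and knapsack facets. *Mathematical Programming* **96** 377–408.

Balas, E. 1971. Intersection cuts: a new type of cutting planes for integer programming. *Operations Research* **19** 19–39.

Ben Amor, H., J. Desrosiers, J. Valério de Carvalho. 2006. Dual-optimal inequalities for stabilized column generation. *Operations Research* **54** 454–463.

Caprara, A., M. Locatelli, M. Monaci. 2005. Bidimensional packing by bilinear programming. *IPCO 2005, Lecture Notes in Computer Science* **3509** 377–391.

Carlier, J., E. Néron. 2007. Computing redundant resources for cumulative scheduling problems. *European Journal of Operational Research* **176** 1452–1463.

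Clautiaux, F., C. Alves, J. Valério de Carvalho. 2010. A survey of dual-feasible and superadditive functions. *Annals of Operations Research* **179** 317–342.

Clautiaux, F., C. Alves, J. Valério de Carvalho, J. Rietz. 2011. New stabilization procedures for the cutting stock problem. *INFORMS Journal on Computing* **23** 530–545.

du Merle, O., D. Villeneuve, J. Desrosiers, P. Hansen. 1999. Stabilized column generation. *Discrete Mathematics* **194** 229–237.

Fekete, S., J. Schepers. 2001. New classes of fast lower bounds for bin packing problems. *Mathematical Programming* **91** 11–31.

Gilmore, P., R. Gomory. 1961. A linear programming approach to the cutting stock problem. *Operations Research* **9** 849–859.

Gschwind, T., S. Irnich. 2016. Dual inequalities for stabilized column generation revisited. *INFORMS Journal on Computing* **28** 175–194.

Marsten, R., W. Hogan, J. Blankenship. 1975. The BOXSTEP method for large-scale optimization. *Operations Research* **23** 389–405.

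Scholl, A., R. Klein, C. Jürgens. 1997. BISON: a fast hybrid procedure for exactly solving the one-dimensional bin packing problem. *Computers and Operations Research* **24** 627–645.

Shim, S., S. Chopra, W. Cao. 2017. The worst case analysis of strong knapsack facets. *Mathematical Programming* **162** 465–493.

Valério de Carvalho, J. 2005. Using extra dual cuts to accelerate column generation. *INFORMS Journal on Computing* **17** 175–182.

Vanderbeck, F. 2000. Exact algorithm for minimising the number of setups in the one-dimensional cutting stock problem. *Operations Research* **48** 915–926.

You, Z. R., B. Tang, H. Liu, B. Mo. 2026. Learned pairwise deep dual-optimal inequalities for stabilizing column generation. arXiv:2607.13373.
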